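# Quantity-Robust Federated Learning at the Rate of All Benign Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server cannot verify how many samples a client holds, so a malicious client can forge both its update and its quantity. Yi et al. proposed FedRA for this problem. Their non-convex guarantee restricts the forged quantities, and its error floor does not decrease as the benign datasets grow. Other defenses truncate the quantities, which also discounts the largest benign clients. In this paper, we show that every benign sample can count, whatever the attacker reports. Our protocol, AuditGD, has three components: a quantity-robust grouping, a self-checking leader, and a reusable referee. With fixed local datasets, finite gradient variance $\sigma^2$ and private uploads, it reaches squared population gradient norm

$$O\Big(\frac{L\Delta}{\min\{T,Q\}}+\sigma\sqrt{\frac{L\Delta}{Q}}+\frac{\sigma^2\log(NT)}{\tau}\Big)$$

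in $T$ rounds with $N$ clients. Here $Q$ is the untruncated benign quantity. The level $\tau$, assumed to be at least logarithmic, depends only on the benign quantities and the number of attackers. The first two terms are the rate of SGD on the pooled benign data with no attack. Among dimension-free guarantees, the bound is optimal up to the logarithm in its last term.

## 1 Introduction

Federated learning (FL) trains a model on data that stays with its owners. FedAvg [17] weights each client by its *quantity*, the size of its dataset. Since quantities are self-reported, an attacker can inflate them to strengthen a poisoned update. Yi et al. [22] call this a **quantity-enhanced attack** and propose FedRA against it. For an $L$-smooth population loss $F$ with initial gap $\Delta$, their main theorem states

$$\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\le \frac{2L\Delta}{T}+\big((A_{n,m}B_q+C_{n,m})\|\boldsymbol\sigma\|_1\big)^2. \tag{1}$$

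Here $m$ of the $n$ participants are malicious, $\boldsymbol\sigma$ lists the standard deviations of the gradient coordinates, $A_{n,m}B_q\ge0$, and $C_{n,m}>1$.

This guarantee has three weaknesses. It needs every forged quantity to be smaller than a sum of benign quantities. Its floor exceeds the variance of a single sample, however much data the clients hold. Finally, its proof treats $w_t$ as independent of the data, and (1) can fail when datasets are reused (Section 5.1).

The usual answer to forged quantities is truncation [19]. For estimating one mean, the largest benign datasets are indeed of limited use [7]. Optimization is different. *Finding* a descent path takes many adaptive gradient estimates, whereas *checking* a proposed path takes little data. Large clients can therefore find the path, while a vote in which no client has much weight checks it.

In this paper, we turn this observation into a protocol, *AuditGD*. Our contributions are as follows.

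- We prove that AuditGD attains the attack-free rate on **all** benign samples, plus one additive term (Theorem 1). Forged quantities are unrestricted, the server has no trusted data, and it need not know the total benign quantity.
- We give a variant with a guarantee of the same form as (1), whose floor is $\widetilde O(\sigma^2(d/Q+1/\tau))$ in dimension $d$ (Theorem 2).
- We show that Theorem 1 is tight up to its logarithm, for any shape of the quantity distribution (Theorem 3).

## 2 Related Works

### 2.1 Non-convex Stochastic Optimization

SGD on $Q$ samples reaches squared gradient norm $O(L\Delta/Q+\sigma\sqrt{L\Delta/Q})$ [9]. Carmon et al. [5] and Arjevani et al. [2] prove matching oracle lower bounds. The hard instance of [2] does not cover unlimited adaptive reuse of a sample, which local datasets permit. Sample reuse is studied by Livni [16] for convex losses and by Chen et al. [6] for second-order stationarity. These works have no malicious clients.

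### 2.2 Robust Aggregations

Most guarantees assume that each of $N$ clients has $q$ samples and that $M=\alpha N$ clients are malicious. Improving on Yin et al. [23], Zhu et al. [25] obtain the floor $\widetilde O(\lambda(\alpha/q+d/(Nq)))$, where $\lambda$ bounds the spectral norm of the gradient covariance. They need smooth individual losses and a bounded domain. Allen-Zhu et al. [1] and Karimireddy et al. [14] obtain dimension-free rates with fresh samples in each round. The leading term in [14] is of order $\sigma\sqrt{L\Delta(M+1)/Q}$. Theorem 1 removes the factor $M+1$ from this dependence on the number of samples, using more local computation.

For unequal quantities, Zhao et al. [24] analyze a Huber-loss aggregator when the attacker's share of the total quantity is small. Portnoy et al. [19] truncate the reports. Chen et al. [7] truncate them at the $(2M+1)$-th largest value and obtain a scalar mean estimator for arbitrary batch sizes. To our knowledge, no earlier guarantee both allows arbitrary reports and improves with the untruncated benign quantity.

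The settings are not identical. These works generally let the attacker see benign uploads, and we do not. Also, under spectral or light-tail assumptions, the attack terms in [24, 25] can be smaller than ours.

### 2.3 Validation and Data Reuse

Zeno [21] and FLTrust [4] test updates on trusted server data. Our referee is built from the untrusted clients themselves. We borrow the following tools:

- the metric median [13, 18];
- the counting argument behind reusable holdouts [3, 8];
- player elimination from secure computation [12];
- the weighted majority algorithm [15], updated only on mistakes as in [10].

The new step is to let elimination pay for reuse. Each rejection leaks information about the validation data, but it also widens the benign majority by enough to cover the leak.

## 3 Problem Definition

Let $f(w;z)$ be a differentiable loss on $\mathbb R^d$ and let $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$. The server starts from $w_0$ and seeks a point $\hat w$ with small $\|\nabla F(\hat w)\|$. Norms without a subscript are Euclidean. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

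There are $N$ clients, and at most $M$ are malicious. The set $\mathcal H$ of benign clients has at least $M+1$ members. Client $i\in\mathcal H$ holds $q_i\ge1$ samples, drawn once before training. Each client reports a positive integer quantity at the start and then takes part in every round. Remark 2 treats client sampling.

Let $Q_j$ be the total benign quantity after the $j$ largest benign clients are removed. Define

$$Q=Q_0,\qquad \tau=\min_{0\le j\le M}\frac{Q_j}{M+1-j}. \tag{2}$$

Since $\sum_{i\in\mathcal H}\min\{q_i,x\}=\min_j(jx+Q_j)$, the level $\tau$ is the largest $x$ satisfying

$$\sum_{i\in\mathcal H}\min\{q_i,x\}\ge(M+1)x, \tag{3}$$

and equality holds at $x=\tau$. For equal quantities, $\tau=Q/(M+1)$. For long-tailed quantities, $Q$ can be far larger than $(M+1)\tau$.

## 4 Threat Model

We follow the threat model of [22] and make the attacker's information explicit.

**Attacker's Objective.** The attacker wants $\|\nabla F(\hat w)\|$ to be large.

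**Attacker's Knowledge.** The attacker knows $f$, $\mathcal D$, the protocol, all quantities, and everything the server sends. It sees neither the benign samples nor the benign uploads.

**Attacker's Capability.** Before training, the attacker selects at most $M$ clients. These clients may collude, report any quantities, and upload any vectors. Their computation is unbounded.

## 5 Existing Guarantees Are Sub-optimal for Fixed, Imbalanced Datasets

### 5.1 Methods That Reuse Whole Datasets

**Proposition 1.** *For all integers $N,k\ge1$, there is an instance with $d=L=1$ and $N$ benign clients of one sample each, with the following properties. The loss $F$ has a minimizer. At every point, the gradient noise has variance $1$ and is $1$-sub-Gaussian. Every iteration $w_{t+1}=w_t-g_t$, where $g_t$ is a convex combination of the clients' gradients, has $\mathbb E|F'(w_t)|^2\ge k/2$ for all $t$.*

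The proof is in Appendix A.4. On these instances the floor in (1) depends only on $N$. Thus (1) does not hold for fixed datasets, and a valid analysis must control the dependence of $w_t$ on the data.

### 5.2 Methods That Truncate

Let $L=\Delta=\sigma=1$ and $M\ge1$. Suppose that $M$ benign clients hold $q$ samples each and one holds $q^2$, so that $\tau=q$. If every dataset is cut down to $q$ samples, Theorem 3 shows that no protocol has a dimension-free guarantee better than $c/\sqrt{Mq}$. For large $q$, Theorem 1 gives $O(\log(Nq)/q)$ in $q$ rounds, even if every attacker claims to be the large client.

## 6 Methodology

Fix a failure probability $\delta\in(0,1)$ and a lower bound $\tau_0\le\tau$. Put

$$\ell=\lceil\log_2(4NT/\delta)\rceil,\qquad B_*=\Big\lfloor\frac{\tau_0}{96\ell}\Big\rfloor,\qquad s(B)=\frac{32\sigma}{\sqrt B}.$$

The lemmas in this section use the assumptions of Section 7.1.

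Given finitely many weighted points, consider for each point the smallest closed ball around it that holds more than half of the weight. The *center* is the point whose ball is smallest, with ties broken by index. Weights are equal unless stated otherwise.

**Lemma 1** ([13, 18])**.** *If more than half of the weight lies within $r$ of $\mu$, then the center lies within $3r$ of $\mu$.*

Indeed, the center's ball has radius at most $2r$, and it contains a point within $r$ of $\mu$.

### 6.1 Quantity-robust Grouping

Fix a size $b$. A client that reports at least $b$ forms its own group, which has **two votes**. The other clients are packed greedily into groups of reported size in $[b,2b)$, which have **one vote** each. A remainder of size less than $b$ is dropped. A group is *clean* if all its members are benign, and *dirty* otherwise.

**Lemma 2.** *If $\tau\ge6b$, the clean groups have at least two more votes than the dirty groups, and they hold at least $2Q/3$ samples.*

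The proof is in Appendix A.5. AuditGD uses $b=16\ell B_*$. Each group sets aside a *holdout* of $4\ell$ minibatches of size $B_*$ and keeps the rest as training data. When a minibatch spans several clients, the server assembles its average gradient from their partial sums.

### 6.2 Self-checking Leader

One group at a time, the *leader*, supplies the updates. It opens a *block* of $4\ell$ unused training minibatches of size $B$. Write $s=s(B)$.

To make a proposal at $w$, compute all $4\ell$ minibatch gradients and their center. Then scan the minibatches in order, starting after the one proposed last. The *proposal* is the first gradient within $4s$ of the center. It is *missing* if the scan reaches the end. A block is closed after $\ell$ proposals.

**Lemma 3.** *Start from a point independent of a clean block, and repeat $w\leftarrow w-g/L$, where $g$ is the block's proposal at $w$. With probability at least $1-2^{-\ell}$, all $\ell$ proposals exist and satisfy $\|g-\nabla F(w)\|\le7s$.*

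The proof is in Appendix A.6. A block gives high confidence for only $4B$ samples per step, which keeps logarithms out of the leading term.

### 6.3 Reusable Referee

In round $t$, let $h_G$ be the center of the holdout gradients of group $G$ at $w_t$. The *referee* $v_t$ is the center of the $h_G$, weighted by votes, over the groups not expelled before round $t$. The same holdouts serve in every round. The server uses $v_t$ only to accept or reject proposals, and never sends it.

**Algorithm 1: AuditGD**

Form the groups and put them in a queue. Set $B=B_0:=\min\{B_*,\lceil\sigma^2/(L\Delta)\rceil\}$. For $t=0,\dots,T-1$:

1. Announce $w_t$, $B$, and the groups and blocks in use. Put $s_t=s(B)$. Collect the holdout gradients and compute $v_t$. Also collect the gradients of each queued group's open block, or of its next block if none is open.
2. Examine the group at the front of the queue, repeating until a proposal is accepted. Stop the run if the queue becomes empty.
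   - If it has no open block and fewer than $4\ell B$ unused training samples, remove it from the queue. It keeps its votes.
   - Otherwise open a block if needed. If the proposal is missing or farther than $16s_t$ from $v_t$, **expel** the group from both the queue and the vote. If not, accept the proposal as $g_t$.
3. If $\|g_t\|\ge100s_t$, set $w_{t+1}=w_t-g_t/L$. Otherwise set $w_{t+1}=w_t$, close the block and double $B$. Stop the run if $B>B_*$.

Output the $w_t$ that minimizes $\|g_t\|+25s_t$ over the rounds with an accepted proposal, or $w_0$ if there is none.

Uploads for blocks that are not opened are discarded unread. In each round, a client computes at most one gradient per sample and uploads at most $8\ell$ vectors.

### 6.4 A Variant for Moderate Dimension

When $d$ is small, the training data can be reused as well. Given $Q_0$ with $\tau_0\le Q_0\le Q$, put

$$\Lambda=\log_2\!\big(500(T+L\Delta Q_0/\sigma^2)\big),\quad J=4\lceil d\Lambda\rceil+4\ell,\quad B=\Big\lfloor\min\Big\{\frac{\tau_0}{336\ell^2},\frac{Q_0}{6J}\Big\}\Big\rfloor.$$

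All minibatches now have size $B$, and $s=s(B)$. Form groups with $b=56\ell^2B$. A group $G$ of reported size $n_G$ keeps $7\ell$ separate holdouts of $4\ell$ minibatches each. It also keeps $J_G=\min\{J,\lfloor n_G/B\rfloor-28\ell^2\}$ training minibatches, and it starts with *credit* $J_G$.

In round $t$, compute $v_t$ from the current holdouts, and let $g_G$ be the center of the training gradients of $G$.

- If the groups with $\|g_G-v_t\|\le12s$ have more than half of the credit, let $g_t$ be the credit-weighted center of all the $g_G$.
- Otherwise raise an *alarm*. Set $g_t=v_t$, halve the credit of every group with $\|g_G-v_t\|>12s$, and move all groups to their next holdout.

Let $w_{t+1}$ be the point of the lattice $w_0+\frac{s}{L\sqrt d}\mathbb Z^d$ nearest to $w_t-g_t/L$. Stop after $T$ rounds or when the holdouts run out. Output the $w_t$ that minimizes $\|w_{t+1}-w_t\|$.

## 7 Theoretical Analysis

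### 7.1 Assumptions

**Assumption 1** (Finite variance)**.** For all $w$, $\mathbb E\nabla f(w;z)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 2** (Smooth population loss)**.** $\nabla F$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

**Assumption 3** (Independent samples)**.** All benign samples are independent draws from $\mathcal D$.

We take $L,\Delta,\sigma>0$. The sub-exponential assumption of [22] gives Assumption 1 with $\sigma=\|\boldsymbol\sigma\|_2\le\|\boldsymbol\sigma\|_1$. The individual losses need not have Lipschitz gradients.

### 7.2 AuditGD Is Quantity-robust

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $96\ell\le\tau_0\le\tau$. Against every attacker of Section 4, with probability at least $1-\delta$, the output of AuditGD satisfies*

$$\|\nabla F(\hat w)\|^2\le C\Big(\frac{L\Delta}{T}+\frac{L\Delta}{Q}+\sigma\sqrt{\frac{L\Delta}{Q}}+\frac{\sigma^2\ell}{\tau_0}\Big).$$

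The proof is in Appendix A.1. The bound involves neither the dimension nor the forged quantities, and $M$ enters only through $\tau$. It holds up to $N=2M+1$ with the same constant.

**Remark 1.** The server can compute a valid $\tau_0$ by deleting the $M$ largest reports and applying (2) to the rest. This works because the $(M+i)$-th largest report is at most the $i$-th largest benign quantity.

**Remark 2.** If only $n$ random clients reply in each round, the server can hold the model fixed until all have replied. Except with probability $\delta$, each step then takes at most $\lceil(N/n)\ln(NT/\delta)\rceil$ rounds. The statistical terms are unchanged.

**Remark 3.** The bound also holds in expectation. On the good event, Appendix A.1 gives $\sum_tL^2\|w_{t+1}-w_t\|^2\le4L\Delta$, so $L\|\hat w-w_0\|\le2\sqrt{TL\Delta}$. Return $w_0$ whenever this last inequality fails. Since $\|\nabla F(w_0)\|^2\le2L\Delta$, we then always have $\|\nabla F(\hat w)\|^2\le12TL\Delta$, and it suffices to take $\delta=1/(2T^2)$.

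**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $B\ge1$ in Section 6.4. Against every attacker of Section 4, with probability at least $1-\delta$, the output of the variant satisfies*

$$\|\nabla F(\hat w)\|^2\le\frac{4L\Delta}{T}+C\sigma^2\Big(\frac{d\Lambda}{Q_0}+\frac{\ell^2}{\tau_0}\Big).$$

The proof is in Appendix A.2. When the coordinates have equal variances, $d\sigma^2=\|\boldsymbol\sigma\|_1^2$. With $Q_0=Q$ and $\tau_0=\tau$, the floor is then $\|\boldsymbol\sigma\|_1^2\cdot\widetilde O(1/Q+1/(d\tau))$. The floor in (1) is at least $\|\boldsymbol\sigma\|_1^2$.

### 7.3 AuditGD Is Nearly Optimal

A *$T$-round protocol* is any randomized algorithm that sees the reports and adaptively queries $T$ points. At each point it may receive the loss and gradient of every sample of every client. It knows $L,\Delta,\sigma,M$, and has no other access to $f$ or $\mathcal D$.

**Theorem 3.** *Fix $L,\Delta,\sigma,M,T$ and any list of at least $M+1$ quantities, with parameters $Q,\tau$ given by (2). Consider clients whose reports contain each entry of the list twice. If $d$ is large enough, then for every $T$-round protocol there are an instance satisfying Assumptions 1–3 and an attacker such that:*

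- *the benign parameters are at least $Q$ and $\tau$, respectively;*
- *with probability at least $1/3$,*

$$\|\nabla F(\hat w)\|^2\ge c\min\Big\{L\Delta,\ \frac{L\Delta}{T}+\frac{L\Delta}{Q}+\sigma\sqrt{\frac{L\Delta}{Q}}+\frac{\sigma^2}{\tau}\Big\}.$$

The proof is in Appendix A.3. The order $L\Delta$ is attained by returning $w_0$.

## 8 Conclusion

In this paper, we showed that forged quantities do not force the server to give up its largest benign datasets. AuditGD matches SGD on the pooled benign data, apart from an additive term that is necessary up to one logarithm. We have not removed that logarithm or the condition $\tau\ge96\ell$, and we do not claim that Theorem 2 is tight in fixed dimension. Attackers who see benign uploads, non-IID data, and an empirical evaluation are left for future work.

## References

[1] Z. Allen-Zhu, F. Ebrahimianghazani, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.

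[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[3] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.

[4] X. Cao, M. Fang, J. Liu, N. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[6] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[7] Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. arXiv:2206.00165.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[9] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

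[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[11] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[12] M. Hirt, U. Maurer, B. Przydatek. Efficient secure multi-party computation. ASIACRYPT, 2000.

[13] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[14] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[15] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[16] R. Livni. Making progress based on false discoveries. arXiv:2204.08809.

[17] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

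[19] A. Portnoy, Y. Tirosh, D. Hendler. Towards federated learning with Byzantine-robust client weighting. arXiv:2004.04986.

[20] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[21] C. Xie, S. Koyejo, I. Gupta. Zeno: distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.

[22] J. Yi, F. Wu, H. Zhang, B. Zhu, G. Sun, X. Xie. Robust quantity-aware aggregation for federated learning. arXiv:2205.10848.

[23] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.

[24] P. Zhao, F. Yu, Z. Wan. A Huber loss minimization approach to Byzantine robust federated learning. arXiv:2308.12581.

[25] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. Jordan. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.

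## A Theoretical Proofs

Call a benign minibatch of size $B$ *inaccurate at $w$* if its gradient is farther than $s(B)$ from $\nabla F(w)$. For fixed $w$, Markov's inequality bounds the probability of this by $2^{-10}$.

By Lemma 1, the center of a clean holdout with minibatch size $B$ is within $3s(B)$ of $\nabla F(w)$ unless at least $2\ell$ of its minibatches are inaccurate. Hence, for fixed $w$,

$$\Pr\big[\|h_G-\nabla F(w)\|>3s(B)\big]\le2^{4\ell}2^{-20\ell}=2^{-16\ell}. \tag{4}$$

In the upper bounds we condition on the attacker's random seed. This fixes the malicious set, the reports and the groups.

### A.1 Proof of Theorem 1

*Proof.* Since $6b=96\ell B_*\le\tau$, Lemma 2 applies.

**Step 1: clean blocks.** Until a clean block is opened, its samples affect neither the server's decisions nor the attacker's view. Lemma 3 therefore applies conditionally on the run up to its opening.

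Every opened block either has its first proposal accepted or causes an expulsion. So at most $T+N\le2NT$ blocks are opened. With probability at least $1-\delta/2$, the event of Lemma 3 holds for every opened clean block. While such a block remains in use, the iterates follow exactly the recursion in that lemma.

**Step 2: the referee.** Condition on all samples except the holdouts of clean groups.

A *script* consists of a round $t<T$ and a nondecreasing list of $r\ge0$ earlier rounds. It defines a run up to the start of round $t$, in which the list replaces the comparison with the referee. In round $u$, this run expels as many tested groups as there are copies of $u$ in the list, and it accepts the next proposal.

Keep only the scripts whose run is well defined and expels only dirty groups. There are at most $T^{r+1}$ scripts with $r$ expulsions. A scripted run never reads a clean holdout, and neither does the attacker. Its point $w_t$ is therefore fixed under our conditioning.

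Call a script *bad* if at least $(r+2)/4$ clean groups have $\|h_G-\nabla F(w_t)\|>3s(B_*)$ at that point. The clean holdouts are independent. By (4) and $N\le2^\ell$, a script is bad with probability at most

$$(N2^{-16\ell})^{\lceil(r+2)/4\rceil}\le2^{-\ell(r+2)}\le\Big(\frac{\delta}{4T}\Big)^{r+2}.$$

Thus some script is bad with probability at most $\sum_{r\ge0}T^{r+1}(\delta/4T)^{r+2}\le\delta/2$. From now on, assume that no script is bad and that the event of Step 1 holds.

**Step 3: accepted proposals are accurate.** We show by induction that no clean group is expelled. Suppose that $r$ groups, all dirty, were expelled before round $t$. The actual run then agrees with the script that lists these expulsions.

By Lemma 2, the clean votes now exceed the dirty votes by at least $r+2$. The script is not bad, so the clean groups with error above $3s(B_*)$ have fewer than $(r+2)/2$ votes. The other clean groups therefore hold a strict majority. Lemma 1 gives

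$$\|v_t-\nabla F(w_t)\|\le9s(B_*)\le9s_t.$$

A clean proposal has error at most $7s_t$, so it passes the test. This completes the induction. Moreover, every accepted proposal, clean or dirty, satisfies

$$\|g_t-\nabla F(w_t)\|\le25s_t. \tag{5}$$

**Step 4: counting rounds.** Let $T'$ be the number of rounds with an accepted proposal. A clean group exists and can fill a block, so $T'\ge1$. Let $\varepsilon=\min_t(\|g_t\|+25s_t)$ over these rounds. By (5), $\|\nabla F(\hat w)\|\le\varepsilon$.

In a round that moves, $25s_t\le\|g_t\|/4$. Hence $\|g_t\|\ge4\varepsilon/5$, and

$$F(w_{t+1})\le F(w_t)-\frac{\langle\nabla F(w_t),g_t\rangle}{L}+\frac{\|g_t\|^2}{2L}\le F(w_t)-\frac{\|g_t\|^2}{4L}.$$

So at most $7L\Delta/\varepsilon^2$ rounds move. In a round that doubles the batch size from $B$, we have $\varepsilon\le125s(B)$, that is,

$$B\le C_1\sigma^2/\varepsilon^2,\qquad C_1=4000^2. \tag{6}$$

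If the run stops because the doubled size exceeds $B_*$, then (6) gives $\varepsilon^2\le2C_1\sigma^2/B_*\lesssim\sigma^2\ell/\tau_0$, and we are done. Assume that this does not happen.

If there are $k\ge1$ doublings, then $B_0<B_*$, so $B_0\ge\sigma^2/(L\Delta)$. Applying (6) to the last doubling gives $k\le2^{k-1}\le C_1L\Delta/\varepsilon^2$. Whether or not a doubling occurs, we obtain

$$1\le T'\le(C_1+7)L\Delta/\varepsilon^2. \tag{7}$$

If $T'=T$, this gives $\varepsilon^2\lesssim L\Delta/T$, and we are done.

**Step 5: counting samples.** In the remaining case the queue becomes empty. By (7), $\varepsilon^2\lesssim L\Delta$, so $B_0\lesssim1+\sigma^2/\varepsilon^2$. Together with (6), this shows that the largest batch size used satisfies $\bar B\lesssim1+\sigma^2/\varepsilon^2$.

Every clean group left the queue for lack of data. Its holdout and unused samples total less than $8\ell B_*=b/2$, so it opened at least half of its samples. By Lemma 2, the opened clean blocks contain at least $Q/3$ samples.

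At most one block of each size is closed by a doubling. These blocks contain less than $8\ell B_*\le Q/12$ samples in total. Every other opened clean block gave $\ell$ accepted proposals from at most $4\ell\bar B$ samples. Therefore

$$\frac Q4\le4\bar BT'\lesssim\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{L\Delta}{\varepsilon^2}.$$

This implies $\varepsilon^2\lesssim L\Delta/Q+\sigma\sqrt{L\Delta/Q}$. ∎

### A.2 Proof of Theorem 2

*Proof.* Lemma 2 applies, since $6b=336\ell^2B\le\tau$. Every group has $\lfloor n_G/B\rfloor-28\ell^2\ge n_G/(4B)$. The number $J_*$ of clean training minibatches therefore satisfies $J_*\ge\min\{J,Q/(6B)\}=J$. In particular, the initial total credit is at most $NJ_*$.

**The training data.** Let $\rho=2\sqrt{T(L\Delta+T(46s)^2)}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes, the number of lattice points within $\rho/L$ of $w_0$ is at most $(5\rho/s+3)^d$. Since $\rho/s\le92T+(T+L\Delta B/\sigma^2)/32$, this number is at most $2^{d\Lambda}$.

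At a fixed point, the probability that at least $J_*/8$ clean training minibatches are inaccurate is at most $2^{J_*}2^{-10J_*/8}=2^{-J_*/4}$. By a union bound and Lemma 1, except with probability $2^{-\ell}\le\delta/4$, all these lattice points $w$ satisfy

$$\sum_{G\text{ clean}}J_G\,\mathbf 1\{\|g_G-\nabla F(w)\|>3s\}\le J_*/4. \tag{8}$$

**The holdouts.** When a new holdout comes into use, consider the continuation in which no further alarm is raised. Its iterates are independent of that holdout. They agree with the actual iterates up to and including the round of the next alarm.

By (4), all clean $h_G$ that are used have error at most $3s$, except with probability $7\ell NT2^{-16\ell}\le\delta/2$. Lemmas 1 and 2 then give $\|v_t-\nabla F(w_t)\|\le9s$ in every executed round. Assume this and (8).

**The updates.** In a round without an alarm, Lemma 1 gives $\|g_t-v_t\|\le36s$. Rounding moves the iterate by at most $s/(2L)$. So in every executed round, $\tilde g_t=L(w_t-w_{t+1})$ is within $46s$ of $\nabla F(w_t)$. Smoothness gives

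$$F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2-(46s)^2}{2L}.$$

Summing, $\sum_t\|\nabla F(w_t)\|^2\le2L\Delta+T(46s)^2$, and hence $\sum_t\|\tilde g_t\|^2\le\rho^2/T$. By Cauchy–Schwarz, all iterates lie within $\rho/L$ of $w_0$. Thus (8) applies to them.

**The alarms.** Each alarm multiplies the total credit by at most $3/4$. A clean group is penalized only if its $g_G$ has error above $3s$. By (8) and Jensen's inequality, the clean credit after $r$ alarms is at least $J_*2^{-r/4}$.

Hence $2^{-r/4}\le N(3/4)^r$, which gives $r\le7\log_2N<7\ell$. The holdouts do not run out, and all $T$ rounds are executed.

Finally, the output rule gives $\|\nabla F(\hat w)\|\le\min_t\|\nabla F(w_t)\|+92s$. Therefore $\|\nabla F(\hat w)\|^2\le4L\Delta/T+10(46s)^2$. Substituting $B$ proves the theorem. ∎

### A.3 Proof of Theorem 3

*Proof.* Take $w_0=0$. It suffices to prove the bound for each term separately, capped at $L\Delta$.

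**The term $L\Delta/T$.** Use noiseless losses and no attacker. By [5, Theorem 2], in sufficiently high dimension, every randomized algorithm needs $cL\Delta/\varepsilon^2$ queries to find a point of gradient norm at most $\varepsilon$ with probability $1/2$, on some $L$-smooth function with gap at most $\Delta$. We count the output as one more query.

**The term $\sigma^2/\tau$.** Call an entry of the list *large* if it exceeds $\tau$, and *small* otherwise. By (2), $\tau$ is at least the $(M+1)$-th largest entry, so there are $j\le M$ large entries. Equality in (3) shows that the small entries sum to $(M+1-j)\tau$.

Let $p=1/(16\tau)$, $\mu=\min\{\sigma\sqrt p,\sqrt{L\Delta}\}$, and $f(w;z)=L\|w\|^2/2-z\langle e_1,w\rangle$. Under $\mathcal D_0$, let $z=0$. Under $\mathcal D_1$, let $z=\mu/p$ with probability $p$ and $z=0$ otherwise. Both instances satisfy the assumptions, and their population gradients are at distance $\mu$ everywhere.

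Consider a random table of datasets. The second copies of the large clients hold zeros, and all other clients hold independent samples from $\mathcal D_1$.

- Under $\mathcal D_1$, the attacker produces this table by controlling the second copies of the large clients.
- Under $\mathcal D_0$, it draws the table itself. It controls the first copies of the large clients and every small client with a nonzero entry. If this requires more than $M$ clients, it does not attack.

The expected number of nonzero entries at small clients is $(M+1-j)/8$. By Markov's inequality, the second attack is abandoned with probability at most $1/8$.

In all cases the benign set contains a copy of each large client and all but at most $M-j$ small clients. Its total quantity is at least $Q+(M+1-j)\tau-(M-j)\tau\ge Q$. The same count shows that it satisfies (3) at $x=\tau$.

The server's two views are within total variation distance $1/8$, and no point has gradient norm below $\mu/2$ in both instances. So in one of them, $\|\nabla F(\hat w)\|\ge\mu/2$ with probability at least $7/16$.

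**The terms in $Q$.** Let all clients be benign, so that there are $n=2Q$ samples. The next lemma is proved in Appendix A.7.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $K,n,T\ge1$ be integers, and let $p\in(0,1)$ satisfy $8pn\le K$. For large $d$ and every $T$-round protocol on $n$ samples, some instance with smoothness $C_0$, gap at most $C_0K$ and variance at most $C_0(1-p)/p$ gives $\|\nabla F(\hat w)\|\ge1$ with probability at least $1/2$.*

Rescale that loss to $(C_0\varepsilon^2/L)\,f(Lw/(C_0\varepsilon);z)$, and take

$$K=\Big\lfloor\frac{L\Delta}{C_0^2\varepsilon^2}\Big\rfloor,\qquad p=\frac{C_0\varepsilon^2}{C_0\varepsilon^2+\sigma^2}.$$

Assumptions 1–3 hold, and gradients are multiplied by $\varepsilon$. Since $p\le\min\{1,C_0\varepsilon^2/\sigma^2\}$, the conditions $K\ge1$ and $8pn\le K$ hold for

$$\varepsilon^2=c\min\big\{L\Delta,\ \max\{L\Delta/Q,\ \sigma\sqrt{L\Delta/Q}\}\big\}$$

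with $c$ small enough. ∎

### A.4 Proof of Proposition 1

*Proof.* Let $w_0=0$. Let $F'(w)=-\sqrt k$ for $w\le X$, and $F'(w)=w-X-\sqrt k$ for $w>X$. A sample is an independent sequence $(\xi_a)_{a\in\mathbb Z}$, where each $\xi_a$ is a sum of $k$ random signs divided by $\sqrt k$.

On the interval $I_a=[6a\sqrt k,(6a+3)\sqrt k]$, put $f'=F'+\xi_a$. Between $I_a$ and $I_{a+1}$, use the noise $\xi_a\cos\phi+\xi_{a+1}\sin\phi$, with $\phi$ increasing linearly from $0$ to $\pi/2$. At every point the noise has variance $1$ and is $1$-sub-Gaussian.

To the left of $X$, steps are shorter than $3\sqrt k$, so the iteration cannot jump over an interval $I_a$. If all $N$ samples have $\xi_a=\sqrt k$ and $I_a\subset(0,X)$, then every client's gradient vanishes on $I_a$, and the iteration never passes it.

These events are independent over $a$, and each has probability $2^{-kN}$. For large $X$, one of them occurs with probability at least $1/2$. In that case $|F'(w_t)|^2=k$ for all $t$. ∎

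### A.5 Proof of Lemma 2

*Proof.* Suppose that $j$ benign clients have quantity at least $b$, and that there are $P$ packed groups. If $j\le M$, the other benign clients hold $Q_j\ge6b(M+1-j)$ samples, so

$$P\ge\frac{Q_j-b}{2b}\ge2(M+1-j).$$

Thus $2j+P\ge2M+2$, and this also holds when $j>M$.

To compute clean votes minus dirty votes, start from $2j+P$. Each malicious client lowers this number by at most $2$, either by forming its own group or by making one packed group dirty. The difference is therefore at least $2$.

Benign samples outside clean groups lie in the remainder or in at most $M$ dirty packed groups. There are fewer than $2b(M+1)\le(M+1)\tau/3\le Q/3$ of them. ∎

### A.6 Proof of Lemma 3

*Proof.* Let $m_j$ be the gradient of minibatch $j$, and let $w^0$ be the starting point. Fix $I=\{i_1<\dots<i_r\}\subseteq[4\ell]$ with $r<\ell$, and define

$$w^a=w^{a-1}-m_{i_a}(w^{a-1})/L,\qquad 1\le a\le r.$$

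For $j\notin I$, put $a(j)=|\{i\in I:i<j\}|$. Consider two events:

1. at least $\ell$ minibatches $j\notin I$ are inaccurate at $w^r$;
2. at least $\ell$ minibatches $j\notin I$ are inaccurate at their respective points $w^{a(j)}$.

Given the minibatches in $I$, all these points are fixed and the other minibatches are independent. Each event thus has probability at most $2^{4\ell}2^{-10\ell}$. There are at most $2^{4\ell}$ sets $I$. With probability at least $1-2\cdot2^{-2\ell}\ge1-2^{-\ell}$, neither event occurs for any $I$.

Assume this, and let $I$ index the first $r<\ell$ actual proposals. More than $2\ell$ minibatches are accurate at $w^r$, so the center there has error at most $3s$. The same holds at the earlier points, using the prefixes of $I$.

An accurate minibatch is therefore never skipped, and every skipped $j$ is inaccurate at $w^{a(j)}$. If the next scan reached the end, all $4\ell-r\ge\ell$ indices outside $I$ would have been skipped, which is the second event. So the next proposal exists, and its error is at most $4s+3s$. ∎

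### A.7 Proof of Lemma 4

*Proof.* We adapt the randomly rotated chain of [5] and the rare informative samples of [2]. To handle reuse, each direction revealed by the data carries a small tag naming the samples that revealed it. Those samples cannot reveal the next direction. The idea of tracing used samples comes from [11, 20].

**The population loss.** Let $\gamma$ equal $0$ on $(-\infty,1]$, $\sin^2(\pi(x-1)/2)$ on $[1,2]$, and $1$ on $[2,\infty)$. Then $\gamma'^2=\pi^2\gamma(1-\gamma)$. Let $\Phi(x)=40(\arctan x+\pi/2)$. For $x\in\mathbb R^K$, put

$$H_1=\Phi(x_1),\quad H_t=\gamma(x_{t-1}-1)\Phi(x_t)\ \ (2\le t\le K),\quad H_{K+1}=0,\quad H=\sum_tH_t.$$

Then $0\le H\le CK$, $\|\nabla H\|\le C\sqrt K$, and $\nabla H$ is $C$-Lipschitz.

Take a small $\kappa\in(0,1)$ with $P=\lceil\kappa^{-4}\rceil\ge K$. A *node of level $t$* is a $t$-element subset $\nu\subseteq[P]$, for $1\le t\le K$. Let $E$ have an orthonormal basis consisting of $u_1,\dots,u_K$ and one vector $e_\nu$ for each node. For $y\in E$, write $x_t(y)=\langle u_t,y\rangle$.

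Let $U:E\to\mathbb R^d$ be a uniformly random isometry. Let $R=C'\sqrt K$ for a large absolute constant $C'$, and let $\chi(w)=1-\gamma(\|w\|/R)$. Define

$$F(w)=\|w\|^2/2-\chi(w)H(x(U^\top w)).$$

By the product rule, $F$ is $C$-smooth. Its gap is at most $CK$. We claim that

$$\|\nabla F(w)\|\ge1\quad\text{if }\|w\|\ge R\text{ or }x_K(U^\top w)<3. \tag{9}$$

If $\|w\|\ge R$, the norm is at least $R-C\sqrt K-CK/R\ge1$. Otherwise, take the first $t$ with $x_t<3$. The derivative along $Uu_t$ is at most $x_t-\Phi'(x_t)$. This is at most $-1$, because $\Phi'>0$ everywhere and $\Phi'\ge4$ on $[-1,3]$.

**The sample losses.** Put $\eta=\kappa^22^{-K-2}$. Define the soft maximum $\operatorname{sm}(b)=\mathbb E\max_\nu(b_\nu+\eta\zeta_\nu)$, where the $\zeta_\nu$ are independent with density $2\sin^2(\pi x)$ on $[0,1]$. Its gradient $\lambda(b)$ is the law of the maximizing index. We use three facts.

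- $\max b\le\operatorname{sm}(b)\le\max b+\eta$.
- Entries more than $\eta$ below the maximum have $\lambda_\nu=0$. Deleting them changes neither $\operatorname{sm}$ nor the other weights.
- Adding a constant to all entries leaves $\lambda$ unchanged. Also $\sum_\nu|\partial_v\lambda_\nu|\le2\pi\|v\|/\eta$, by Cauchy–Schwarz, since the density has Fisher information $4\pi^2$.

Let $a_\nu=u_{|\nu|}+\kappa e_\nu$. For $S\subseteq[P]$, define

$$X_t^S(y)=\operatorname{sm}\Big(\big(\langle a_\nu,y\rangle+(2R+2)\kappa^2\,\mathbf 1\{\nu\subseteq S\}\big)_{|\nu|=t}\Big).$$

Write $X=X^\emptyset$, and let $\lambda_\nu(y)$ be the weights in $X_{|\nu|}(y)$. Put $\theta_k=\gamma(X_k)\prod_{t>k}(1-\gamma(X_t))$, omitting the first factor when $k=0$. The numbers $\omega_\emptyset=\theta_0$ and $\omega_\nu=\theta_{|\nu|}\lambda_\nu$ sum to $1$. For $z\in\{0\}\cup[P]$, set

$$\Gamma_z=\sum_{|S|\le K}\omega_S\Big[\sum_{t\le|S|}H_t(X^S)+\frac{\mathbf 1\{z\in[P]\setminus S\}}{p}H_{|S|+1}(X^{S\cup\{z\}})\Big],$$

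and $f(w;z)=\|w\|^2/2-\chi(w)\Gamma_z(U^\top w)$. For now, let $z=0$ with probability $1-p$, and let $z$ be uniform on $[P]$ otherwise.

**Mean and variance.** Let $Y=\sum_k\theta_kH_{k+1}(X)$. If $\theta_k>0$, then $X_t<2$ for all $t>k$, so $H_t(X)=0$ for $t\ge k+2$. Hence $\sum_k\theta_k\sum_{t\le k}H_t(X)=H(X)-Y$.

Each $\nabla X_t^S$ is a convex combination of the $a_\nu$ of level $t$, so it is within $\kappa$ of $u_t$. Gradients at different levels are orthogonal. The vector $\theta$ is the law of the last success in independent trials with probabilities $\gamma(X_t)$. For a unit vector $v$, Cauchy–Schwarz and the identity for $\gamma'^2$ therefore give

$$\sum_k|\partial_v\theta_k|\le\pi\Big(\sum_t(\partial_vX_t)^2\Big)^{1/2}\le\pi\sqrt2.$$

Thus $|Y|+\|\nabla Y\|\le C$.

In the following estimates, $\|y\|\le2R$, and $O(\cdot)$ may depend on $K,p,n$ but not on $\kappa$ or $P$. The third fact above gives $\sum_S|\partial_v\omega_S|=O(1+\kappa/\eta)=O(1/\kappa)$.

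Replacing $X^S$ by $X$ changes each $H_t$ by $O(\kappa^2)$ and its gradient by $O(\kappa)$. Making this replacement throughout $\Gamma_z$ therefore changes its value and gradient by $O(\kappa)$. The result is

$$H(X)-Y+p^{-1}\mathbf 1\{z\ne0\}(Y-Y_z),\qquad Y_z=\sum_{S\ni z}\omega_SH_{|S|+1}(X).$$

The value and gradient of $H(X)-H(x)$ are also $O(\kappa)$. Each $S$ has at most $K$ elements, so $\sum_zY_z^2=O(1)$, and every signed sum of the $\nabla Y_z$ has norm $O(1/\kappa)$. Averaging over the signs gives $\sum_z\|\nabla Y_z\|^2=O(\kappa^{-2})$. Since $P\ge\kappa^{-4}$, we conclude that

$$\Gamma_z=H(x)+\big(p^{-1}\mathbf 1\{z\ne0\}-1\big)Y+r_z,\qquad \mathbb E_z\big(r_z^2+\|\nabla r_z\|^2\big)=O(\kappa^2).$$

To remove the bias, replace $z$ with probability $1/(8n)$ by a special symbol $*$, and set

$$f(w;*)=F(w)+(8n-1)\chi(w)\,\mathbb E_zr_z(U^\top w).$$

Now $\mathbb Ef=F$ exactly. The gradient variance is at most $C(1-p)/p+O(\kappa^2)$, which is at most $C_0(1-p)/p$ for small $\kappa$.

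**The samples depend on a small subspace.** Let $Z$ be the set of elements of $[P]$ among the $n$ samples. By Markov's inequality, with probability at least $3/4$ no sample is $*$ and $|Z|<K$. Condition on such samples. Call a node *inner* if $\nu\subseteq Z$, and *outer* otherwise.

Let $\Pi$ be the projection onto $V=\operatorname{span}\{a_\nu:\nu\text{ inner}\}$. Note that $u_K\perp V$. We claim that

$$\Gamma_z(y)=\Gamma_z(\Pi y)\quad\text{if }z\in Z\cup\{0\},\ \ \|y\|\le2R,\ \ \|y-\Pi y\|\le\eta/2. \tag{10}$$

Write $\Pi y=\sum_{\nu\text{ inner}}c_\nu a_\nu$. Fix a level $t$, and put $\xi=\sum_{|\nu|=t}c_\nu=\langle u_t,\Pi y\rangle$. At both $y$ and $\Pi y$, the inner entries $\langle a_\nu,\cdot\rangle$ of this level equal $\xi+\kappa^2c_\nu$, and the outer entries are at most $\xi+\eta$. There are two cases.

- Some $c_\nu$ of level $t$ exceeds $2^{-K-1}$. Its entry then exceeds $\xi+2\eta$. So the outer entries can be deleted from $X_t^S$ for every $S\subseteq Z$, including $S=\emptyset$.
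- No $c_\nu$ of level $t$ exceeds $2^{-K-1}$. There are at most $2^K$ inner nodes, so $\xi\le1/2$ and $X_t\le1/2+3\eta\le1$. Hence $\gamma(X_t)=0$ at both points. Also, every $c_\nu$ of this level is at least $\xi-1/2\ge-2R-1/2$. If $S\subseteq Z$ and $|S|\ge t$, the added term in $X_t^S$ lifts an inner entry to at least $\xi+3\kappa^2/2>\xi+2\eta$. The outer entries can again be deleted from $X_t^S$.

It follows that the weights $\omega_S$ agree at $y$ and $\Pi y$, and vanish unless $S\subseteq Z$. The values $X_t^S$ with $S\subseteq Z$ and $t\le|S|$ also agree. These are the only quantities that enter $\Gamma_z$, which proves (10).

**The protocol cannot leave the subspace.** Condition also on the restriction $U|_V$ and on the protocol's random seed. Run the protocol with $\Gamma_z\circ\Pi$ in place of $\Gamma_z$. Its queries and output are then fixed, while $U$ remains uniformly random on $V^\perp$. Each of these points with $\|w\|<2R$ satisfies

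$$\mathbb E\|(I-\Pi)U^\top w\|^2\le\frac{4R^2\dim E}{d-\dim E}.$$

For large $d$, with probability at least $3/4$, all of them have $\|(I-\Pi)U^\top w\|<\eta/2$. By (10), the true and modified losses then agree in a neighborhood of each such point. When $\|w\|\ge2R$, both have value $\|w\|^2/2$ and gradient $w$.

The true run therefore coincides with the modified run. Its output has $\|\hat w\|\ge R$ or $x_K(U^\top\hat w)<\eta/2$. By (9), $\|\nabla F(\hat w)\|\ge1$ with overall probability at least $9/16$. Averaging over $U$ gives a fixed instance with this property. ∎
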